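# Single-Server Multi-Message Private Information Retrieval with Side Information: For Many Demands, the Download Jumps at Every Integer Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user holding $M$ of the $K$ messages of a single server wants $N$ others, with perfect privacy of the demand set. For $M<N$, the user must download $K-M$ messages. We show that the threshold at $M=N$ recurs at every multiple of $N$. Fix an integer $r\ge1$, let $N$ be large in terms of $r$, and let $K$ be large in terms of $N$. Then increasing $M$ from $rN-1$ to $rN$ lowers the optimal download by at least $K/(25r^2)$, whereas the closed form of Li and Gastpar predicts a drop of at most about $K/N$. For large $r$, this one message gives asymptotically half of the total saving between $M=(r-1)N$ and $M=rN$. For $r\ge2$, in the same regime, we determine the download at $M=rN$ to within $2.6\%$. It equals $\big(\frac1{r+1}+\frac1{r+2}+O(\frac{\log r}{r^3})\big)K$. The converse covers all zero-error schemes, linear or not, whose queries do not depend on message values. The schemes are linear and work over any field.

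## I. Introduction

A server stores $K$ independent messages. A user already has $M$ of them, and the server does not know which. The user wants $N$ further messages and must reveal nothing about their indices. We ask how much one additional side information message can reduce the download.

Li and Gastpar [1] gave a closed form for the minimum download, attained by their Partition-and-MDS-Coding scheme. As $K\to\infty$, it amounts to a fraction
$$\frac{N}{N+\lfloor M/N\rfloor}\tag{1}$$
of the database. This expression steps down at multiples of $N$, but each step is at most $1/N$. We prove that, when $N$ is large, the true optimum has steps at the same places whose heights do not vanish with $N$.

### A. Related Work

Private information retrieval was introduced in [3]. The single-server problem with side information was solved for $N=1$ in [4]. For $N>M$, the optimum $K-M$ was found in [1] and, independently, in [5], which also gives a partition scheme for $N\le M$. The closed form of [1] was restated for nonlinear schemes in [2].

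Kadhe, Heidarzadeh, Sprintson and Koyluoglu [6] showed that scalar linear schemes correspond to codes with $(M,N)$-cooperative locality. In such a code, any $N$ symbols can be recovered from $M$ others. These codes were introduced by Rawat, Mazumdar and Vishwanath [7], who proved a rate bound and gave a construction from regular graphs of large girth. For $M=rN$ and large $K$, these results place the optimal fraction between
$$\frac1{r+1}\quad\text{and}\quad\frac2{r+1}.$$
Thus [6] and [7] together already contradict (1) for $r\ge2$ and large $N$. The optimal codes for sequential recovery [8] give the same upper value as $N\to\infty$. These are the best published bounds we know in this regime, and they are too far apart to detect a jump at any $r\ge2$.

We use several known ideas. Our schemes combine the graph codes of [7] with the permuted query of [6]. The converse starts from the acyclic-set bound of index coding [10], as does [4]. Counting symbols that lie in one check or in two is familiar from [8], [9]. Replacing a sunflower [11] by its core is Razborov's device [12].

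### B. Contributions

In the following, the ratio $M/N$ or its limit is fixed, $N$ is sufficiently large, and $K$ is sufficiently large given $N$.

1. For every integer $r\ge1$, the single step from $M=rN-1$ to $M=rN$ saves a fraction of the database that is bounded below independently of $N$. We find this fraction asymptotically in $r$.
2. For $M=rN$ with $r\ge2$, we give closed-form upper and lower bounds that differ by less than $2.6\%$ and agree through order $1/r^2$.
3. We construct irregular graph codes that improve on the fraction $2/(r+1)$.

We do not determine the exact optimum. The threshold on $N$ produced by our converse is very large, and we have not tried to optimize it.

## II. System Model and Definition

The messages $X_1,\dots,X_K$ are independent and uniform on a finite field $\mathbb F$ of any size. Entropies are measured in units of $\log|\mathbb F|$. The demand set $\mathcal W$ is a uniform $N$-subset of $[K]$. The side information set $\mathcal S$ is a uniform $M$-subset of $[K]\setminus\mathcal W$.

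The user forms a query $Q$, taking finitely many values, from $(\mathcal W,\mathcal S)$ and private randomness. The triple $(\mathcal W,\mathcal S,Q)$ is independent of the messages. The answer $A$ is an arbitrary function of $Q$ and the messages. A scheme must satisfy two conditions.

1. **Retrieval Condition:** $H(X_{\mathcal W}\mid A,Q,\mathcal W,\mathcal S,X_{\mathcal S})=0$.
2. **Privacy Condition:** $I(\mathcal W;Q)=0$.

Let $R^*(K,M,N)$ be the infimum of $H(A\mid Q)$ over all fields and schemes. A statement holds *eventually* if there is an $N_0$ such that, for each $N\ge N_0$, it holds for all sufficiently large $K$. The number $N_0$ may depend on the other fixed parameters. All constants in $O(\cdot)$ are absolute.

**Definition 1 (Helper set).** Fix a query $q$ of positive probability, and let $A_q$ be its answer. A *helper set* of $W\subseteq[K]$ is a set $S\subseteq[K]\setminus W$ with $|S|\le M$ such that $X_W$ is a function of $(A_q,X_S)$.

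By privacy, every $N$-set $W$ occurs together with $q$ and some $S$ with positive probability. By retrieval, that $S$ is a helper set of $W$. It is also a helper set of every subset of $W$.

**Definition 2 (Chain).** Let $V$ be a finite set. Let $T$ assign a set $T(W)$, with $W\subseteq T(W)\subseteq V$, to each nonempty $W\subseteq V$ up to some size. A *chain* is a list $\sigma=(W_1,\dots,W_b)$ of such sets, called *blocks*, with
$$W_i\cap T(W_l)=\emptyset\qquad\text{for all }l<i.$$
Its *size* is $|\sigma|=\sum_i|W_i|$.

The blocks of a chain are disjoint, so $|\sigma|\le|V|$. A chain remains a chain if we delete blocks, or if we append a block that avoids all the current sets $T(W_i)$.

**Example 1.** Let $K=60$, $M=6$ and $N=3$. Label 60 positions by $(i,j,k)\in[4]\times[5]\times[3]$, and let $X_{ijk}$ be the message placed at that position. The server sends
$$\sum_kX_{ijk}\ \ (\text{all }i,j),\qquad \sum_iX_{ijk}\ \ (\text{all }j,\ k\in\{1,2\}),\qquad \sum_jX_{ij3}\ \ (\text{all }i).$$
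These are $20+10+4=34$ transmissions, while the formula of [1] gives $36$. Section IV shows that any three positions can be decoded from six others, and how to place the messages privately.

## III. Main Result

Define
$$\lambda(r)=\frac2{r+2}+\frac{(r+2)^{-1/(r+1)}}{(r+1)(r+2)},\qquad \mu(r)=\frac2{r+2}+\frac1{(r+1)(r+3)}.$$

**Theorem 1.** For every integer $r\ge2$ and every $\varepsilon>0$, eventually
$$\lambda(r)-\varepsilon\le\frac{R^*(K,rN,N)}K\le\mu(r)+\varepsilon.$$
Moreover, $\mu(r)<1.026\,\lambda(r)$, and both numbers equal $\frac1{r+1}+\frac1{r+2}+O(\frac{\log r}{r^3})$.

| $r$ | converse from [6], [7] | $\lambda(r)$ | $\mu(r)$ | scheme from [6], [7] |
|---|---|---|---|---|
| 2 | 0.3333 | 0.5525 | 0.5667 | 0.6667 |
| 3 | 0.2500 | 0.4334 | 0.4417 | 0.5000 |
| 4 | 0.2000 | 0.3566 | 0.3619 | 0.4000 |
| 10 | 0.0909 | 0.1726 | 0.1737 | 0.1818 |

**Theorem 2.** For every integer $r\ge1$, eventually
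$$R^*(K,rN-1,N)-R^*(K,rN,N)\ge\frac K{25r^2}.$$
For $r\ge2$, this difference eventually equals $\big(\frac1{r(r+1)}+O(\frac{\log r}{r^3})\big)K$.

**Remark 1.** By Theorem 1, the $N$ messages that take $M$ from $(r-1)N$ to $rN$ together save a fraction $\frac2{r(r+2)}+O(\frac{\log r}{r^3})$ of the database. So, for large $r$, the last of them is asymptotically worth as much as the other $N-1$ combined.

**Theorem 3.** For every real $x\ge2$, with $r=\lfloor x\rfloor$, eventually
$$\frac1{r+1}+\frac1{x+2}-O\Big(\frac{\log x}{x^3}\Big)\le\frac{R^*(K,\lfloor xN\rfloor,N)}K\le\frac1{r+1}+\frac1{r+2}.$$

The converse has two parts. Lemmas 1 and 2 show that a small set of demands can effectively use only its proportional share of the side information. In particular, one demand can use only $\lfloor M/N\rfloor$ messages, and this rounding causes the jump. Lemmas 3 and 4 then construct a large chain.

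We use the sunflower lemma [11]: any family of more than $k!(p-1)^k$ distinct $k$-sets contains $p$ sets whose pairwise intersections all coincide.

**Lemma 1.** Let $M\ge1$ and $0<\delta<1/2$, and fix a query. Let $B=B_1\cup\dots\cup B_M$, where each index enters each $B_t$ independently with probability $\delta/M$. Every nonempty $W$ with $|W|\le N$ has a family $\mathcal C(W)$ of subsets of $[K]\setminus W$ such that:

1. every helper set of $W$ contains a member of $\mathcal C(W)$;
2. for each $C\in\mathcal C(W)$, the set $C\cup B$ contains a helper set of $W$ with probability at least $1-\delta$;
3. the union of $\mathcal C(W)$ has at most $h_0$ elements, where $h_0$ depends only on $M$ and $\delta$.

*Proof.* Consider $C\subseteq[K]\setminus W$ with $t=M-|C|\ge0$. Call $C$ *good* if $C\cup B_1\cup\dots\cup B_t$ contains a helper set of $W$ with probability at least $1-t\delta/M$. Let $\mathcal C(W)$ consist of the inclusion-minimal good sets. Helper sets are good, so properties 1 and 2 hold.

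Choose $p\ge2$ with $(1-(\delta/M)^M)^p\le\delta/M$. Suppose that distinct $C_1,\dots,C_p\in\mathcal C(W)$ have all pairwise intersections equal to $C$. By minimality, $C$ is a proper subset of each $C_i$. Put $t=M-|C|\ge1$.

The sets $C_i\setminus C$ are disjoint, so $B_t$ contains one of them with probability at least $1-\delta/M$. Condition on such a $B_t$ and take the first such $i$. Since $C_i$ is good and $M-|C_i|\le t-1$, the set $C_i\cup B_1\cup\dots\cup B_{t-1}$ contains a helper set with probability at least $1-(t-1)\delta/M$. Hence $C$ is good, contradicting minimality.

The sunflower lemma, applied to each size $k\le M$, now gives $|\mathcal C(W)|\le(M+1)!\,p^M$. This proves property 3. ∎

**Lemma 2.** Let $M\ge1$ and $0<\delta<1/2$. There is an $h=h(M,N,\delta)$ with the following property. For every query $q$, there are a set $V\subseteq[K]$ with $|V|\ge K-h$ and a map $T$ as in Definition 2 such that
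$$|T(W)|\le j+\left\lfloor\frac M{\lfloor N/j\rfloor}\right\rfloor\qquad\text{whenever }|W|=j\le N,\tag{2}$$
and every chain $\sigma$ satisfies $H(A_q)\ge(1-2\delta)|\sigma|$.

*Proof.* Fix $j\le N$, and put $k=\lfloor N/j\rfloor$ and $Z_0=\emptyset$. At step $i$, look for a $j$-set $W_i$ such that every $C\in\mathcal C(W_i)$ has more than $M/k$ elements outside $Z_{i-1}$. If one exists, let $Z_i$ be the union of $Z_{i-1}$ and all members of $\mathcal C(W_i)$.

This cannot succeed $k$ times. Otherwise, take a helper set $S$ of an $N$-set containing $W_1,\dots,W_k$. For each $i$, the set $S$ contains some $C_i\in\mathcal C(W_i)$. The sets $C_i\setminus Z_{i-1}$ are disjoint, so $|S|>M$, a contradiction.

Let $Z$ be the union of the final sets over all $j\le N$, so $|Z|\le h:=N^2h_0$. Every $j$-set $W$ now has some $C(W)\in\mathcal C(W)$ with $|C(W)\setminus Z|\le M/\lfloor N/j\rfloor$. Put
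$$V=[K]\setminus Z,\qquad T(W)=W\cup(C(W)\setminus Z).$$
Then (2) holds.

Given a chain $\sigma=(W_1,\dots,W_b)$, draw $B$ as in Lemma 1. Call $W_i$ *served* if $C(W_i)\cup B$ contains a helper set $S_i$ of $W_i$. Let $D$ be the union of the sets $W_i\setminus B$ over served blocks. Each element of a block lies in $D$ with probability at least $1-2\delta$. Fix $B$ with $|D|\ge(1-2\delta)|\sigma|$.

Since $D$ avoids $B$ and $Z$, we have $S_i\cap D\subseteq T(W_i)\setminus W_i$. This set meets only earlier blocks. Thus, given $A_q$ and the messages outside $D$, we can decode the served blocks in order. Consequently,
$$H(A_q)\ge H(X_D\mid X_{[K]\setminus D})=|D|.\qquad∎$$

The remaining argument is combinatorial. Call $(m,a)$ *admissible* if $m$ is an integer, $a\ge3$ is real, and $a-1\le m\le a$. Call $T$ an *$(m,a,J)$-map* if it is defined on all nonempty sets of size at most $J$ and satisfies
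$$|T(W)|\le a|W|,\qquad |T(\{v\})|\le m.$$
Write $n=|V|$, and let
$$s=\min\Big\{a+1-m,\ \frac{a-1}2\Big\}\in[1,2].$$
Give a singleton block weight $s$ and every other block weight $1$. Let $w(\sigma)$ be the total weight of a chain. Every block satisfies
$$|T(W)|\le a|W|+1-\operatorname{weight}(W).\tag{3}$$

**Lemma 3.** Fix an admissible pair $(m,a)$, numbers $\theta,\eta>0$, and an integer $J_0$. There is a $J_1$, independent of $n$, such that the following holds for every $(m,a,J_1)$-map. For each chain $\sigma$ with blocks of size at most $J_0$, there is a chain $\sigma'$ with blocks of size at most $J_1$ such that
$$\theta|\sigma'|+w(\sigma')\ge\theta|\sigma|+w(\sigma),\tag{4}$$
$$(a+1)|\sigma'|\ge2n+\Big(1-\frac1\theta\Big)w(\sigma')-\eta n.\tag{5}$$

*Proof.* Put $L=\lceil2/\eta\rceil$ and $\gamma=\theta\eta/8$. We increase the potential $\Psi=\theta|\sigma|+w(\sigma)$ in rounds. Suppose that the blocks have size at most $J$ at the start of a round. First append singletons until the sets $T(W_i)$ cover $V$. This does not decrease $\Psi$.

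*Clusters.* Form a multigraph on the blocks. For each $v\in V$, join by a path all blocks $W_i$ with $v\in T(W_i)$. The maximum degree is at most $2aJ$.

Each component with fewer than $L$ blocks is declared a *small cluster*. Split every other component into connected *large clusters*, each with between $L$ and $(2aJ+1)L$ blocks. To do so, root a spanning tree and repeatedly cut off a minimal descendant subtree with at least $L$ vertices. Attach the final remainder to an adjacent piece. There are at most $n/L$ large clusters.

For a cluster $U$, let $k_U$ and $w_U$ be its total size and weight. Let $Y_U$ be the union of its sets $T(W_i)$, and let $P_U\subseteq Y_U$ consist of the elements lying in no other $Y_{U'}$. Since the $Y_U$ cover $V$,
$$2n\le\sum_U\big(|Y_U|+|P_U|\big).\tag{6}$$

An element contained in $d\ge1$ of the sets $T(W_i)$ of $U$ accounts for at most $d-1$ edges inside $U$. As $U$ is connected,
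$$|Y_U|\le\sum_{W_i\in U}|T(W_i)|-(|U|-1)\le ak_U-w_U+1,$$
where the second inequality uses (3). Define
$$g_U=\theta(|P_U|-k_U)-(w_U-1),\qquad g_U^+=\max\{g_U,0\}.$$
Then
$$|Y_U|+|P_U|\le(a+1)k_U-\Big(1-\frac1\theta\Big)w_U+\frac{g_U^+}\theta+\Big(1-\frac1\theta\Big).\tag{7}$$

The last term is at most $1$, and it is nonpositive when $\theta\le1$. If $\theta>1$ and $U$ is small, we use a different estimate. In that case $Y_U=P_U$ and $(1+1/\theta)w_U\le2sk_U\le(a-1)k_U$, so
$$|Y_U|+|P_U|\le2k_U+\frac{2w_U+2g_U^+}\theta\le(a+1)k_U-\Big(1-\frac1\theta\Big)w_U+\frac{2g_U^+}\theta.$$
Substituting these bounds in (6) gives
$$2n\le(a+1)|\sigma|-\Big(1-\frac1\theta\Big)w(\sigma)+\frac nL+\frac2\theta\sum_Ug_U^+.$$
If $\sum_Ug_U^+\le2\gamma n$, the current chain satisfies (5), and we stop.

*Improvement.* Otherwise, visit the clusters one at a time. On reaching $U$, let $P'_U$ consist of the elements of $P_U$ that lie in no $T(W)$ for a block $W$ appended during these visits. Put
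$$g'_U=g_U-\theta|P_U\setminus P'_U|.$$
If $g'_U\ge\gamma k_U$, delete the blocks of $U$ and append $P'_U$ as one block. This block is nonempty, the result is a chain, and $\Psi$ increases by at least $g'_U$.

Let $G$ be the sum of $g'_U$ over the replaced clusters. Their sizes $k_U$ sum to at most $G/\gamma$. Each new block satisfies $|P'_U|\le ak_U$ and hence $|T(P'_U)|\le a^2k_U$. Since the $P_U$ are disjoint,
$$\sum_U|P_U\setminus P'_U|\le a^2G/\gamma.$$
Every cluster that was not replaced has $g'_U<\gamma k_U$. Therefore
$$2\gamma n<\sum_Ug_U^+\le G+\gamma n+\theta a^2G/\gamma,$$
and so $G\ge\gamma n/(1+\theta a^2/\gamma)$.

Since $0\le\Psi\le(\theta+2)n$, the number of rounds is bounded in terms of $a,\theta,\eta$. Each round creates blocks of size at most $aJ(2aJ+1)L$. Iterating this bound gives $J_1$. ∎

For admissible $(m,a)$, define
$$\beta=\frac sm,\qquad \theta_0=\begin{cases}1,&m=a,\\[2pt] \dfrac s{s+2m-a-1},&m<a,\end{cases}\qquad \Lambda(m,a)=\frac{2+\beta\,(1+a/\theta_0)^{-1/a}}{a+1}.$$
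The denominator $s+2m-a-1$ is at least $m-1>0$.

**Lemma 4.** For every admissible $(m,a)$ and every $\varepsilon>0$, there is a $J$ such that every $(m,a,J)$-map has a chain of size at least $(\Lambda(m,a)-\varepsilon)n$.

*Proof.* For a chain $\sigma$, write
$$y=\frac{(a+1)|\sigma|}n-2,\qquad u_\theta=\theta y+(a+1)\frac{w(\sigma)}n.$$
We first show that, for any $\eta>0$, there is a chain whose block sizes are bounded independently of $n$ and for which
$$u_{\theta_0}\ge(a+\theta_0)\beta-\eta.\tag{8}$$

Appending singletons until $V$ is covered gives at least $n/m$ blocks. If $m<a$, this chain has
$$w/n\ge\beta,\qquad y\ge\frac{a+1}m-2=\Big(1-\frac1{\theta_0}\Big)\beta,$$
which gives (8).

If $m=a$, then $s=1$. Put $J_0=\lceil a/\eta\rceil$. Among chains with at least $n/a$ blocks, all of size at most $J_0$, choose one of maximum size. Its sets $T(W_i)$ cover $V$. Let $P_i$ consist of the elements covered only by $T(W_i)$.

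- If $|W_i|<J_0$, then $|P_i|\le|W_i|$. Otherwise, we could delete $W_i$ and append $|W_i|+1$ elements of $P_i$ as one block.
- If $|W_i|=J_0$, then $|P_i|<J_0+a$. Otherwise, we could delete $W_i$, append a singleton $\{v\}\subseteq P_i$, and then append $J_0$ elements of $P_i\setminus T(\{v\})$ as one block.

Thus
$$2n\le\sum_i\big(|T(W_i)|+|P_i|\big)\le(a+1+a/J_0)|\sigma|.$$
Hence $y\ge-\eta$ and $w/n\ge1/a=\beta$, which again gives (8).

Now apply Lemma 3 successively at $\theta=\theta_0,\theta_0+\Delta,\dots,\Theta$, where $\Theta>1$. By (4), the application at $\theta$ does not decrease $u_\theta$. Eliminating $w$ from (5) shows that its output satisfies
$$(a+\theta)y\ge\Big(1-\frac1\theta\Big)u_\theta-(a+1)\eta.\tag{9}$$
Since $u_{\theta+\Delta}=u_\theta+\Delta y$ for any fixed chain, this output also satisfies
$$u_{\theta+\Delta}\ge\Big(1+\Delta\frac{\theta-1}{\theta(a+\theta)}\Big)u_\theta-\frac{\Delta(a+1)\eta}{a+\theta}.$$

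For small $\Delta$, the coefficient of $u_\theta$ is positive. Up to the term in $\eta$, this recursion is Euler's method for
$$u'=\frac{\theta-1}{\theta(a+\theta)}\,u.$$
The solution with $u(\theta_0)=(a+\theta_0)\beta$ is
$$u(\theta)=c\,(a+\theta)(1+a/\theta)^{1/a},\qquad c=\beta(1+a/\theta_0)^{-1/a}.$$

Fix $\Theta$, and take first $\Delta$ and then $\eta$ small. By (8) and (9), the final chain satisfies
$$y\ge(1-1/\Theta)(1+a/\Theta)^{1/a}c$$
up to an arbitrarily small error. The right side tends to $c$ as $\Theta\to\infty$. For the given $\varepsilon$, only finitely many applications of Lemma 3 are needed, so the block sizes are bounded independently of $n$. Finally, $|\sigma|/n=(2+y)/(a+1)$. ∎

**Lemma 5.** For every admissible $(m,a)$ and every $\varepsilon>0$, eventually
$$R^*(K,M,N)\ge(\Lambda(m,a)-\varepsilon)K$$
for all $M$ with $1\le M\le(a-1)N$ and $M<mN$.

*Proof.* Take $J$ from Lemma 4 with error $\varepsilon/3$. For $j=1$, the right side of (2) is at most $m$. For each $j\le J$, the quantity $(a-1)N/\lfloor N/j\rfloor$ tends to $(a-1)j$. The floor function is right-continuous, so for large $N$ the right side of (2) is at most $aj$.

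Lemma 2 therefore supplies an $(m,a,J)$-map for every query $q$, and
$$H(A_q)\ge(1-2\delta)(\Lambda(m,a)-\varepsilon/3)(K-h).$$
Take $\delta$ small and $K$ large, and average over $q$. ∎

We can now prove the three theorems. Their upper bounds come from Theorem 4 in the next section.

*Proof of Theorem 1.* Apply Lemma 5 with $m=a=r+1$, for which $\Lambda(m,a)=\lambda(r)$. Theorem 4(a) gives the upper bound. The estimates on $\lambda$ and $\mu$ are checked in the Appendix. ∎

*Proof of Theorem 3.* Let $(m,a)$ be admissible with $a\ge5$. Then $s=a+1-m$, so
$$\frac{2+\beta}{a+1}=\frac1m+\frac1{a+1}.$$
Also $\beta\le2/m$ and $\theta_0\ge1/a$, which gives $1-(1+a/\theta_0)^{-1/a}\le\ln(1+a^2)/a$. Hence
$$\Lambda(m,a)=\frac1m+\frac1{a+1}-O\Big(\frac{\log a}{a^3}\Big).\tag{10}$$
The range $3\le a<5$ affects only the implied constant. Apply Lemma 5 with $(m,a)=(r+1,x+1)$ and $\varepsilon=x^{-3}$. For the upper bound, use Theorem 4(a) and $\mu(r)<\frac1{r+1}+\frac1{r+2}$. ∎

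*Proof of Theorem 2.* Let $r=1$ and $M=N-1$. Then (2) gives $T(\{v\})=\{v\}$, so all singletons of $V$ form a chain. Thus $R^*/K\to1$, in agreement with [1], [5]. Theorem 4(a) gives the fraction $\mu(1)=19/24$ at $M=N$, and $5/24>1/25$.

For $r\ge2$ and $M=rN-1$, apply Lemma 5 with $(m,a)=(r,r+1)$. The Appendix verifies that
$$\Lambda(r,r+1)-\mu(r)>\frac1{25r^2}.\tag{11}$$
With Theorem 4(a), this proves the first claim. By (10) and Theorem 4(b), eventually
$$\frac{R^*(K,rN-1,N)}K=\frac1r+\frac1{r+2}+O\Big(\frac{\log r}{r^3}\Big).$$
Subtracting the estimate in Theorem 1 proves the second claim. ∎

## IV. Linear Coding Schemes

We place messages on the edges of a bipartite graph, and the server sends one sum per vertex. There are two degree patterns.

- **Pattern (a).** Every left vertex has degree $r+1$. It has $r$ neighbors of degree $r+2$ and one *special* neighbor of degree $r+3$.
- **Pattern (b).** Left vertices have degree $r$, and right vertices have degree $r+2$.

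**Step 1: Build a base graph.** Take $(r+2)(r+3)$ left vertices. Choose $r$ partitions of them into parts of size $r+2$. For pattern (a), also choose one partition into parts of size $r+3$. Each part of each partition becomes a right vertex adjacent to its members.

**Step 2: Make the girth exceed $N$.** Given a graph with edge set $E$, form the cover with vertices $(v,z)$, where $z\in\mathbb F_2^E$. For each edge $e=uv$, join $(u,z)$ to $(v,z+\mathbf 1_e)$. This preserves the degree pattern.

A cycle in the cover projects to a closed nonbacktracking walk that uses every edge an even number of times. The edges of that walk contain a cycle, so the girth at least doubles. Repeat until it exceeds $N$, and let $K_1$ be the resulting number of edges.

**Step 3: Define the code.** Use the edges of $\lfloor K/K_1\rfloor$ disjoint copies as positions, and add $K\bmod K_1$ spare positions. The answer consists of the sum at every vertex and the spare positions uncoded.

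For each $N$-set $F$ of positions, fix an $M$-set $\Gamma(F)$, disjoint from $F$, from which $F$ can be decoded. The proof below shows that such sets exist.

**Step 4: Form the query.** Choose $F$ uniformly. Then choose a uniform bijection $\pi$ from $[K]$ to the positions, subject to $\pi(\mathcal W)=F$ and $\pi(\mathcal S)=\Gamma(F)$. Send $\pi$. The server places $X_i$ at position $\pi(i)$ and answers as in Step 3.

**Theorem 4.** Let $r,N\ge1$ and $K\ge M+N$. Over every finite field, the scheme satisfies the Retrieval Condition and the Privacy Condition in the following cases.

- **(a)** With pattern (a) and $M\ge rN$, it uses at most $\mu(r)K+K_1$ transmissions.
- **(b)** With pattern (b) and $M\ge rN-1$, it uses at most $\big(\frac1r+\frac1{r+2}\big)K+K_1$ transmissions.

Here $K_1$ depends only on $r$ and $N$.

*Proof.* In pattern (a), the number of vertices per edge is
$$\frac1{r+1}\Big(1+\frac r{r+2}+\frac1{r+3}\Big)=\mu(r).$$
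In pattern (b), it is $\frac1r+\frac1{r+2}$. This gives the download counts.

For retrieval, the edges in $F$ form a forest because the girth exceeds $N$. Consider one of its trees, with $j\ge1$ edges and $t$ left vertices. Root it at a special vertex if it has one, and otherwise at any right vertex. Let $k$ be the degree of the root within the tree.

Working upward from the leaves, the sum at each nonroot vertex determines the edge to its parent. The required side information consists of the nontree edges at the $j$ nonroot vertices. None of these edges lies in $F$, and their number is at most
$$\sum_{v\ne\text{root}}\deg v-(2j-k).\tag{12}$$

In pattern (a), let $t'$ count the nonroot special vertices of the tree. Then (12) equals $rj+k+t'-t$. If the root is special, the tree has at least $k+t'$ edges at special vertices. Their left endpoints are distinct, so $k+t'\le t$. If the root is not special, then $t'=0$ and $k\le t$. In both cases, (12) is at most $rj$.

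In pattern (b), (12) equals $rj+k-2t\le rj-1$.

Sum over the trees, noting that spare positions need no side information. We need at most $rN$ side information messages in case (a), and at most $rN-1$ in case (b). Padding to size $M$ gives $\Gamma(F)$.

For privacy, fix a demand set $W$ and a bijection $\pi$. This query requires $F=\pi(W)$ and $\mathcal S=\pi^{-1}(\Gamma(F))$. Hence
$$\Pr(Q=\pi\mid\mathcal W=W)=\frac1{\binom KN}\cdot\frac1{\binom{K-N}M}\cdot\frac1{N!\,M!\,(K-N-M)!}=\frac1{K!},$$
which does not depend on $W$. ∎

**Example 1 revisited.** The 34 sums form pattern (a) with $r=2$. The left vertices are the pairs $(i,j)$, and the four sums $\sum_jX_{ij3}$ are the special vertices. The graph is simple and bipartite, so its girth already exceeds $N=3$.

For large $N$ and then large $K$, covers of this graph download a fraction $17/30+o(1)$ of the database at $M=2N$. With one side information message fewer, every scheme must download more than $0.578K$.

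**Remark 2.** Step 4 turns any linear code with $(M,N)$-cooperative locality into a scheme, as in [6]. Thus, for fixed $r\ge2$, the best rate of long linear codes with $(rN,N)$-cooperative locality lies between $1-\mu(r)$ and $1-\lambda(r)$ in the limit of large $N$. We leave open whether $\mu(r)$ is the exact optimum, and which side of Theorem 3 is tight at noninteger ratios.

## Appendix

*Estimates in Theorem 1.* Put $\kappa=(r+2)^{-1/(r+1)}$. Then
$$\lambda(r)=\frac1{r+1}+\frac1{r+2}-\frac{1-\kappa}{(r+1)(r+2)},$$
$$\mu(r)=\frac1{r+1}+\frac1{r+2}-\frac1{(r+1)(r+2)(r+3)}.$$
Since $1-\kappa\le\ln(r+2)/(r+1)$, the asymptotic claim follows.

For $r=2,3,4$, direct evaluation gives $\mu/\lambda<1.026$, $1.020$ and $1.015$, respectively. For $r\ge5$, the number $\kappa$ increases with $r$, so
$$\frac{\mu-\lambda}\lambda<\frac{1-\kappa}{2(r+1)}\le\frac{1-7^{-1/6}}{12}<0.024.$$

*Proof of (11).* For $r=2$ and $r=3$,
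$$\Lambda(2,3)=\frac{2+\frac12\,4^{-1/3}}4>0.578,\qquad\mu(2)<0.567,$$
$$\Lambda(3,4)=\frac{2+\frac12(23/3)^{-1/4}}5>0.460,\qquad\mu(3)<0.442.$$
For $r\ge4$, we have $s=2$ and $\theta_0=2/r$, so
$$\Lambda(r,r+1)=\frac2{r+2}+\frac2{r(r+2)}\Big(1+\frac{r(r+1)}2\Big)^{-1/(r+1)}.$$
The inequality $1+r(r+1)/2\le(5/3)^{r+1}$ holds at $r=4$. Its left side grows by a factor of at most $3/2$ at each later step, so it holds for all $r\ge4$. Therefore
$$\Lambda(r,r+1)-\mu(r)\ge\frac6{5r(r+2)}-\frac1{(r+1)(r+3)}>\frac1{5r(r+2)}>\frac1{25r^2}.\qquad∎$$
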